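# Challenge Election: Sharp Compute Limits for Black-Box Poisoning Certificates at Small Gaussian Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble defenses against data poisoning train each base model on a $1/k$ fraction of the data. Rezaei et al. (2023) apply their Run-Off Election (ROE) to two ways of training $d$ times more models: overlapping subsets (FA) and repeated seeds (DPA\*). We determine how much this compute can buy for certificates that treat base models as black boxes. We assume Gaussian clean logits, with a share $\rho$ of the variance additive in the training data and the rest due to independent seeds.

Fix $0<\rho<1$ and let $k$, then $d$, tend to infinity. At a test sample with normalized margin $\gamma=o(\sqrt{\ln d/d})$, the best certified radius over **all choices of subsets and all aggregation rules** is
$$(1+o(1))\;k\gamma\sqrt{\frac{d}{8\ln d}}.$$
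FA+ROE and DPA\*+ROE certify only $O(k\gamma)$, however large $d$ is. The logarithm needs both sources of noise: for $\rho\in\{0,1\}$ and small enough $\gamma$, the optimum has order $k\gamma\sqrt d$. Our matching defense takes time exponential in $d^2$ to aggregate, so it establishes the limit but is not a practical method.

## 1 Introduction

An adversary who edits a few training samples can change the predictions of a neural network. Certified defenses respond with a provable lower bound on the number of edits needed. Deep Partition Aggregation (DPA; Levine & Feizi, 2021) trains $k$ models on disjoint parts of the data and takes a vote. Run-Off Election (ROE; Rezaei et al., 2023) adds a second round that compares the two leading classes using the logits.

Rezaei et al. evaluate two ways to spend $d$ times more training. Finite Aggregation (FA; Wang et al., 2022a) trains $kd$ models on overlapping subsets. Boosted DPA (DPA\*) keeps the disjoint parts and averages the logits of $d$ seeds on each. They remark that the two gains appear to have different origins, and do not pursue the comparison. This leaves open whether either method is close to the best use of $kd$ models.

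In this work, we answer that question in a Gaussian model with two sources of noise: the data a model receives and the seed it uses. If all noise comes from seeds, the DPA\* ensemble is optimal for small margins, including the leading constant. If both sources are present, both methods fall short by a factor of order at least $\sqrt{d/\ln d}$, and we find the optimum with its leading constant.

**Technical challenges of the impossibility bound.** The bound must cover every overlap pattern and every function of the logits. The difficulty is to show that no pattern removes both kinds of noise at the full rate $\sqrt d$. Where models overlap heavily, their shared data noise hides an attack. Elsewhere, the adversary can choose among many nearly independent groups of models, and can hide shifts of $\sqrt{2\ln d}$ standard deviations. We make this precise with a matrix inequality that holds for all patterns.

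**Technical challenges of the construction.** Poisoning one group of models disturbs every group that overlaps it, so we cannot simply clip group averages. Instead, we let two competing classes pay to strike parts of the data. The value of this game has bounded sensitivity on every input.

**Contributions.** All performance statements below concern black-box certificates in the Gaussian model of Section 4.1.

1. We bound the certificate of every defense with $kd$ models, for every finite $k$ (Theorem 4.2).
2. We introduce *Challenge Election*, which asymptotically attains this bound for small margins and fixed $0<\rho<1$ (Theorem 4.3).
3. We show that the logarithmic loss disappears, for small enough margins, when either source of noise is absent (Proposition 4.1 and Theorem 4.4).

### 1.1 Related work

The closest works are DPA, FA and ROE, which prove certificates for particular voting rules. Wang et al. (2022b) study how poisoning robustness depends on the amount of data a learner needs. We fix the data per model and vary the number of models. Our bounds do not apply to white-box certificates (Mohgaonkar et al., 2026), or to Monte Carlo certificates for an exponentially large ensemble (Jia et al., 2021).

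For $d=1$, our first bound is essentially the optimality of the median under contamination (Huber, 1964). The gain of $\sqrt d$ from disjoint groups is familiar from learning with untrusted batches (Qiao & Valiant, 2018). Acharya et al. (2022) treat one overlapping pattern, node corruptions in a random graph, with independent observations and up to logarithmic factors. Here the pattern is optimized, and it also determines the correlations.

In differential privacy, Steinke & Steinke (2026) use covering designs to trade the number of evaluations against subset size. Their guarantee needs all clean evaluations to be accurate, whereas nearly half of our models may be wrong. Our game builds on the idea of forcing low sensitivity by optimizing over deletions (Raskhodnikova & Smith, 2016; Cummings & Durfee, 2020). Its analysis uses a resilience condition in the spirit of Steinhardt et al. (2018).

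## 2 Preliminaries

**Notation.** There are $m\ge2$ classes. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\mathbf 1$ for the all-ones vector.

A *$(k,d)$-design* consists of a finite set $Z$ of hash buckets, with masses $p_z>0$ summing to one, and $M\le kd$ subsets $S_1,\dots,S_M\subseteq Z$, each of mass $1/k$. Model $i$ is trained on the buckets in $S_i$ with its own seed. We set
$$N(z)=\{i:z\in S_i\},\qquad N(T)=\bigcup_{z\in T}N(z).$$
DPA\* has $k$ buckets, each used alone by $d$ models. FA has $kd$ equal buckets, with $|S_i|=|N(z)|=d$.

**Threat model.** Fix a test sample and let $Y\in\mathbb R^{M\times m}$ be the table of logits, with columns $Y_c$. Inserting or deleting a sample in bucket $z$ may change the rows $N(z)$ arbitrarily. Let $\operatorname{dist}(Y,Y')$ be the least $|T|$ such that $Y$ and $Y'$ agree outside the rows $N(T)$.

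An *aggregation rule* is a Borel map from tables to classes. A *black-box certificate* is an integer-valued Borel function $\mathtt{Cert}$ such that $Y'$ receives the same class as $Y$ whenever $\operatorname{dist}(Y,Y')<\mathtt{Cert}(Y)$. The certificates of DPA, FA and ROE are all of this kind.

We call $f:\mathbb R^M\to\mathbb R$ *block-Lipschitz* if it is Borel and $|f(y)-f(y')|\le1$ whenever $y-y'$ is supported on some $N(z)$. Such functions are bounded.

## 3 Proposed method: Challenge Election

### 3.1 Challenge Election

Consider a contest between two classes, held among a group of models. Let $y_i$ be the first logit minus the second in model $i$. The first class strikes a set $T_1$ of buckets, and the second replies by striking a set $T_2$. Each strike costs $\tau>0$ and disqualifies every model trained on that bucket. Define
$$\pi_y(T_1,T_2)=\sum_{i\notin N(T_1\cup T_2)}y_i-\tau|T_1|+\tau|T_2|,\qquad \operatorname{val}(y)=\max_{T_1}\min_{T_2}\pi_y(T_1,T_2).$$
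To treat the classes equally, we play in both orders. The *group score* is
$$\frac{\operatorname{val}(y)-\operatorname{val}(-y)}{4\tau}.$$

### 3.2 Choice of ensemble

Choose a prime $q$ and a positive integer $s$ with $qs\le d$. We form $\lfloor k/q\rfloor$ groups on disjoint data, and leave any remaining data unused.

In each group, the buckets are the $q^2$ points of $\mathbb F_q^2$, each of mass $1/(kq)$. On each of the $q^2$ non-vertical lines, we train $s$ models and average their logits. Each average acts as one model in the game. At most $kqs\le kd$ models are trained.

Let $\sigma$ be the sum of the group scores. Computing it by enumeration takes time $k\cdot2^{O(q^2)}$, apart from the averaging.

### 3.3 Calculating the certificate

**Lemma 3.1.** *For every $\tau>0$, the function $\sigma$ is odd and block-Lipschitz. Each group score lies in $[-q,q]$.*

We combine pairwise contests using the classical maximin rule.

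**Lemma 3.2.** *Let $\sigma$ be any odd block-Lipschitz function. Predict a class $c$ maximizing $\min_{c'\ne c}\sigma(Y_c-Y_{c'})$, and let $S$ be this maximum. Then $\max\{0,\lceil S\rceil\}$ is a black-box certificate.*

Both lemmas are proved in Appendix A.1. Neither assumes anything about the distribution of the logits.

## 4 Evaluation

### 4.1 Setting

Our evaluation is theoretical. We assume that the clean logits are
$$Y_{i,c}=\mu_c+\frac1{\sqrt2}\Big(\sqrt\rho\sum_{z\in S_i}\sqrt{kp_z}\,\xi_{z,c}+\sqrt{1-\rho}\;\zeta_{i,c}\Big),$$
where all $\xi_{z,c}$ and $\zeta_{i,c}$ are independent standard normal variables. The first noise term is the influence of the data, and the second is that of the seed. Additivity is motivated by the accuracy of linear datamodels (Ilyas et al., 2022). Gaussianity is a further idealization.

The difference between two logits of a model has variance one. The correct class has the largest mean $\mu_c$, and $\gamma>0$ is its lead over the second largest.

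A defense specifies a design, a rule and a black-box certificate for each $k$. It *achieves rate $r$* if, under every permutation of the entries of $\mu$, it is correct with $\mathtt{Cert}>rk$ with probability tending to one as $k\to\infty$. Let $r^*=r^*(\mu,\rho,d)$ be the supremum of achievable rates. The defense may know $\rho$ and the unordered entries of $\mu$.

### 4.2 Results

We begin with the existing methods, using the certificates of Rezaei et al.

**Proposition 4.1 (Baselines).** *FA+ROE achieves no rate above $\gamma\sqrt{2/\pi}$. DPA\*+ROE achieves no rate above*
$$\Phi\Big(\frac{\gamma}{\sqrt{\rho+(1-\rho)/d}}\Big)-\frac12 .$$
*The DPA\* ensemble achieves every rate below this last value if all pairs of classes are compared by majority vote.*

For $\rho>0$, both bounds are $O(\gamma/\sqrt\rho)$ uniformly in $d$. Our main theorem limits every possible improvement.

**Theorem 4.2 (Limit for all defenses).** *Fix a $(k,d)$-design, a rule, a black-box certificate and an integer $B\ge0$. Let $p$ be the probability of being correct with $\mathtt{Cert}>B$, averaged over $\mu$ and the vector obtained by exchanging its two largest entries. Then*
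$$p\le\frac12+\frac{k\gamma\Lambda}{2B+1},\qquad\text{and hence}\qquad r^*\le\gamma\Lambda,$$
*for each of the following values of $\Lambda$.*

*(a) For every $\rho\in[0,1]$, $\ \Lambda=\sqrt{d/(2\pi)}$.*

*(b) If $Q:=\rho(1-\rho)d\ge2$, then with an absolute constant $C$,*
$$\Lambda=\Big(1+\frac{C}{\sqrt{\ln Q}}\Big)\sqrt{\frac d{8\ln Q}}.$$

**Theorem 4.3 (Challenge Election).** *Let $0<\rho\le1$ and $x=\gamma\sqrt{d/(8\ln(\rho d))}$. With suitable $q,s,\tau$, Challenge Election achieves rate*
$$(1-o(1))\frac{x}{1+2x},$$
*where $o(1)\to0$ as $\rho d\to\infty$, uniformly in the other parameters.*

The next result shows that the factor $1-\rho$ cannot be dropped from $Q$.

**Theorem 4.4 (No seed noise).** *There are absolute constants $c_0,d_0>0$ such that $r^*\ge c_0\min\{\gamma\sqrt d,\,1/d\}$ whenever $\rho=1$ and $d\ge d_0$.*

The proofs are in Appendices A.2–A.5. For fixed $\rho$ and $d\to\infty$, they give the following.

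| Source of noise | Range of margins | Optimal rate $r^*$ | Attained by |
|---|---|---|---|
| Seeds only, $\rho=0$ | $\gamma=o(d^{-1/2})$ | $(1+o(1))\,\gamma\sqrt{d/(2\pi)}$ | DPA\* with pairwise votes |
| Both, $0<\rho<1$ | $\gamma=o(\sqrt{\ln d/d})$ | $(1+o(1))\,\gamma\sqrt{d/(8\ln d)}$ | Challenge Election |
| Data only, $\rho=1$ | $\gamma\le d^{-3/2}$ | $\Theta(\gamma\sqrt d)$ | Appendix A.5 |

**Compute needed for a fixed budget.** Fix $0<\rho<1$ and a rate $0<r<1/2$, and let $\gamma\to0$. By Proposition 4.1, neither baseline reaches this rate for any $d$. Theorem 4.2 forces $d/\ln d\ge(8r^2-o(1))\gamma^{-2}$. By Theorem 4.3, it suffices that $x$ exceed $r/(1-2r)$ by a fixed amount. The least sufficient compute factor is therefore
$$d=\Theta\big(\gamma^{-2}\ln(1/\gamma)\big).$$

## 5 Conclusion

For small margins in the Gaussian model with both sources of noise, we found the optimal black-box certificate with its leading constant. It exceeds the certificates of FA+ROE and DPA\*+ROE by an unbounded factor.

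The error term in Theorem 4.3 decays slowly, and we claim no improvement at the values $d\le32$ used by Rezaei et al. It remains open whether a polynomial-time rule attains the same rate. We have also not determined the optimum for large margins, or the transition as $\rho$ approaches one.

## References

- Acharya, Jain, Kamath, Suresh, Zhang. Robust estimation for random graphs. COLT 2022.
- Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 1988.
- Cummings, Durfee. Individual sensitivity preprocessing for data privacy. SODA 2020.
- Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.
- Ilyas, Park, Engstrom, Leclerc, Mądry. Datamodels: Predicting predictions from training data. arXiv:2202.00622, 2022.
- Jia, Cao, Gong. Intrinsic certified robustness of bagging against data poisoning attacks. AAAI 2021.
- Levine, Feizi. Deep Partition Aggregation: Provable defense against general poisoning attacks. ICLR 2021.
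- McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 1934.
- Mohgaonkar, Gosch, Sabanayagam, Ghoshdastidar, Günnemann. Exact certification of neural networks and partition aggregation ensembles against label poisoning. arXiv:2604.11416, 2026.
- Qiao, Valiant. Learning discrete distributions from untrusted batches. ITCS 2018.
- Raskhodnikova, Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. FOCS 2016.
- Rezaei, Banihashem, Chegini, Feizi. Run-Off Election: Improved provable defense against data poisoning attacks. ICML 2023.
- Steinhardt, Charikar, Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS 2018.
- Steinke, Steinke. Privately estimating black-box statistics. COLT 2026.
- Wang, Levine, Feizi. Improved certified defenses against data poisoning with (deterministic) Finite Aggregation. ICML 2022a.
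- Wang, Levine, Feizi. Lethal dose conjecture on data poisoning. NeurIPS 2022b.

## A Proofs

Put $w_z=kp_z$, let $a_z\in\{0,1\}^M$ be the indicator of $N(z)$, and let $K=\sum_zw_za_za_z^\top$. Then
$$\sum_zw_z=k,\qquad\sum_zw_za_z=\mathbf 1,\qquad\operatorname{tr}K=\sum_zw_z|N(z)|=M.\tag{1}$$
The vector $Y_c-Y_{c'}$ is Gaussian, with mean $(\mu_c-\mu_{c'})\mathbf 1$ and covariance $\Sigma=\rho K+(1-\rho)I$. We label the classes so that $\mu_1>\mu_2\ge\cdots$.

### A.1 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Oddness is immediate. Fix a bucket $z$ in some group. Define $\pi^z$ like $\pi_y$, but also omit $N(z)$ from the sum, and let $\operatorname{val}^z$ be its max-min value. Then
$$\pi_y(T_1\cup\{z\},T_2)\ge\pi^z(T_1,T_2)-\tau,\qquad\pi_y(T_1,T_2\cup\{z\})\le\pi^z(T_1,T_2)+\tau.$$
Hence $|\operatorname{val}(y)-\operatorname{val}^z|\le\tau$. Since $\operatorname{val}^z$ does not depend on the coordinates $N(z)$, changing them moves $\operatorname{val}$ by at most $2\tau$. The group score thus moves by at most $1$, and no other group is affected.

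The $q$ points of a vertical line meet every non-vertical line, and the score at $y=0$ is zero. So each group score lies in $[-q,q]$. ∎

*Proof of Lemma 3.2.* If an integer $t$ is less than $\lceil S\rceil$, then $t<S$. After $t$ buckets are poisoned, $c$ still has a positive score against every class. Every other class has a negative score against $c$, so $c$ is still predicted. ∎

### A.2 Proof of Proposition 4.1

Suppose ROE predicts class 1, with other finalist $c^{\rm sec}$. By its definition (Rezaei et al., Theorem 3.4), its certificate is at most the larger of two 1v1 certificates: $c^{\rm sec}$ against class 2 in first-round votes, and class 1 against class 2 in pairwise votes.

A 1v1 certificate is zero if the vote gap $G$ is non-positive. Otherwise, for DPA\* it is $\lceil G/2\rceil$. For FA, it is the least $t$ such that the $t$ largest bucket powers sum to at least $G$. The power of $z$ counts $2$ for each model in $N(z)$ voting for the leader, and $1$ for each voting for neither class. If the two classes have $n_1\ge n_2$ votes, the average power is $(M+n_1-n_2)/k\ge d$. The FA certificate is therefore at most $\lceil G/d\rceil$.

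Each vote is independent of all but at most $d^2$ others, so vote shares converge in probability to their means. Class 2 has the largest expected first-round share among classes other than 1. The first certificate is thus $o(k)$ in probability.

Write $u=\rho+(1-\rho)/d$. Up to $o(k)$, the pairwise gap is $k(2\Phi(\gamma/\sqrt u)-1)$ for DPA\* and $kd(2\Phi(\gamma)-1)$ for FA. Since $2\Phi(\gamma)-1\le\gamma\sqrt{2/\pi}$, both upper bounds follow.

For the last claim, apply Lemma 3.2 and the law of large numbers to $\sigma(y)=\frac12\sum_z\operatorname{sign}(a_z\cdot y)$. ∎

### A.3 Proof of Theorem 4.2

We first bound how fast the expectation of a block-Lipschitz function can respond to a shift.

**Lemma A.1.** *Let $f$ be block-Lipschitz and $W\sim\mathcal N(0,\Gamma)$. Let $a\neq0$ lie in the range of $\Gamma$ and be supported on some $N(z)$. With $\Gamma^+$ the pseudoinverse, put $g=a^\top\Gamma^+a$, $b=a/\sqrt g$ and $X=b^\top\Gamma^+W$. Then $X$ is standard normal, $W'=W-Xb$ is independent of $X$, and*
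$$\Big|\frac{d}{dt}\mathbb Ef(W+ta)\Big|_{t=0}\Big|\le\sqrt{\frac g{2\pi}}.$$

*Proof.* We have $\operatorname{Var}X=1$ and $\operatorname{Cov}(W,X)=b$, which gives the independence. The derivative equals
$$\sqrt g\;\mathbb E\int f(W'+xb)\,x\varphi(x)\,dx.$$
For fixed $W'$, the values of $f$ on this line lie in an interval of length one. Subtracting its midpoint bounds the integral in absolute value by $\frac12\mathbb E|X|=1/\sqrt{2\pi}$. ∎

**Lemma A.2.** *Let $\Gamma=\rho K+\alpha I$ with $\alpha\ge0$ and $\rho+\alpha>0$, and let $g_z=a_z^\top\Gamma^+a_z$. Then $\sum_zw_z\sqrt{g_z}\le k\sqrt{d/(\rho+\alpha)}$.*

*Proof.* By (1), the eigenvalues $\kappa$ of $K$ have mean one. The function $\kappa/(\rho\kappa+\alpha)$, taken to be zero at $\kappa=0$, is concave. Thus
$$\sum_zw_zg_z=\operatorname{tr}(\Gamma^+K)\le\frac M{\rho+\alpha}.$$
Now apply Cauchy–Schwarz, using $\sum_zw_z=k$ and $M\le kd$. ∎

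**Lemma A.3.** *Let $f$ be block-Lipschitz, and let $F(t)$ be its expectation under $\mathcal N(t\mathbf 1,\Sigma)$. Then $F'(t)\le k\Lambda$ for both values of $\Lambda$ in Theorem 4.2.*

*Proof.* Translates of $f$ are block-Lipschitz, so we may take $t=0$. Each $a_z$ lies in the range of $\Sigma$, and the expectation is a smooth function of shifts within that range. Since $\mathbf 1=\sum_zw_za_z$, Lemmas A.1 and A.2 give (a).

For (b), put $\ell=\ln Q$. By (a), after enlarging $C$, we may assume $\ell\ge20$. Set
$$\beta=\frac{1-\rho}{\ell},\qquad\Gamma=\Sigma-\beta I\succ0,\qquad L=\sqrt{2\ell-10\ln\ell}>3.$$

**Step 1: smoothing with seed noise.** Let $\tilde f(y)=\mathbb Ef(y+\sqrt\beta\,\zeta)$, with $\zeta\sim\mathcal N(0,I)$. This function is smooth and block-Lipschitz. Apply Lemma A.1 with covariance $\beta I$ to unit vectors supported on $N(z)$. It gives $\sum_{i\in N(z)}(\partial_i\tilde f)^2\le1/\beta$ everywhere. Summing with weights $w_z$ yields
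$$\|\nabla\tilde f\|^2\le k/\beta.\tag{2}$$

Let $W\sim\mathcal N(0,\Gamma)$, and define $g_z,b_z,X_z,W'_z$ from $a_z$ as in Lemma A.1. Buckets used by no model can be ignored. We have
$$F'(0)=\sum_zw_z\,\mathbb E[a_z\cdot\nabla\tilde f(W)].$$

**Step 2: buckets where shifts are already hidden.** Let $H=\{z:g_z>|N(z)|/\ell^2\}$. By Lemma A.1, Cauchy–Schwarz and (1), the buckets outside $H$ contribute at most
$$\frac1\ell\sum_zw_z\sqrt{|N(z)|}\le\frac{k\sqrt d}{\ell}.\tag{3}$$

**Step 3: reweighting the other buckets.** Let $h(x)=1/(2L\varphi(x))$ for $|x|\le L$, and $h(x)=0$ otherwise. Weighting by $h(X_z)$ makes $X_z$ uniform on $[-L,L]$. In particular, $\mathbb Eh(X_z)=1$ and $\mathbb Eh(X_z)^2\le\max h\le e^{L^2/2}$. By the fundamental theorem of calculus,
$$\mathbb E[h(X_z)\,a_z\cdot\nabla\tilde f(W)]=\frac{\sqrt{g_z}}{2L}\,\mathbb E\big[\tilde f(W'_z+Lb_z)-\tilde f(W'_z-Lb_z)\big]\le\frac{\sqrt{g_z}}{2L}.$$
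Put $V=\sum_{z\in H}w_z(h(X_z)-1)a_z$. By Lemma A.2, the buckets in $H$ contribute at most
$$\frac{k\sqrt d}{2L\sqrt{1-\beta}}+\big|\mathbb E[V\cdot\nabla\tilde f(W)]\big|.\tag{4}$$

**Step 4: data noise makes the reweighting error small.** Let $h_j$ be the coefficients of $h$ in the orthonormal Hermite basis, and let
$$c_{zz'}=\mathbb E[X_zX_{z'}]=\frac{a_z^\top\Gamma^{-1}a_{z'}}{\sqrt{g_zg_{z'}}}.$$
The Hermite covariance formula gives
$$\mathbb E\|V\|^2=\sum_{j\ge1}h_j^2\sum_{z,z'\in H}w_zw_{z'}(a_z\cdot a_{z'})\,c_{zz'}^{\,j}.\tag{5}$$

Let $A$ be the matrix with columns $\sqrt{w_z}\,a_z$ for $z\in H$, and let $G=A^\top\Gamma^{-1}A$. Since $AA^\top\preceq K\preceq\Gamma/\rho$, we have $G\preceq I/\rho$. Define
$$P^{(j)}_{zz'}=\sqrt{\frac{w_zw_{z'}}{g_zg_{z'}}}\;(a_z\cdot a_{z'})\,c_{zz'}^{\,j-1}.$$
This matrix is positive semidefinite by the Schur product theorem. The inner sum in (5) equals $\operatorname{tr}(GP^{(j)})$, and
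$$\operatorname{tr}(GP^{(j)})\le\frac{\operatorname{tr}P^{(j)}}\rho=\frac1\rho\sum_{z\in H}\frac{w_z|N(z)|}{g_z}\le\frac{k\ell^2}\rho.$$
Also, $\sum_jh_j^2\le e^{L^2/2}=Q/\ell^5$. Together with (2), this gives
$$\big|\mathbb E[V\cdot\nabla\tilde f(W)]\big|^2\le\frac k\beta\cdot\frac Q{\ell^5}\cdot\frac{k\ell^2}\rho=\frac{k^2d}{\ell^2}.$$

Adding (3) and (4), and using $\beta\le1/\ell$, we conclude that
$$F'(0)\le k\sqrt d\,\Big(\frac1{2L\sqrt{1-1/\ell}}+\frac2\ell\Big)=k\sqrt{\frac d{8\ell}}\,\big(1+O(\ell^{-1/2})\big).\qquad∎$$

*Proof of Theorem 4.2.* For $c\in\{1,2\}$, let $\mathcal G_c$ be the set of tables assigned class $c$ with $\mathtt{Cert}>B$. These two sets are at distance at least $2B+1$. Otherwise, we could split a connecting set of buckets into two parts of size at most $B$, and obtain a table within distance $B$ of both sets. That table would receive both classes.

Let $\mathbb P_1$ be the law under $\mu$, and $\mathbb P_2$ the law after exchanging $\mu_1$ and $\mu_2$. Choose a compact $\mathcal K\subseteq\mathcal G_2$ with $\mathbb P_2(\mathcal K)\ge\mathbb P_2(\mathcal G_2)-\varepsilon$. The function
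$$f(Y)=\min\{2B+1,\operatorname{dist}(Y,\mathcal K)\}$$
has closed sublevel sets, vanishes on $\mathcal K$, and equals $2B+1$ on $\mathcal G_1$. Therefore
$$\mathbb E_1f-\mathbb E_2f\ge(2B+1)(2p-1-\varepsilon).$$

Condition on $Y_1+Y_2$ and on the remaining columns. These have the same law under both measures. They are independent of $Y_1-Y_2$, whose law is $\mathcal N(\pm\gamma\mathbf 1,\Sigma)$. As a function of this difference, $f$ is block-Lipschitz. Lemma A.3 gives $\mathbb E_1f-\mathbb E_2f\le2\gamma k\Lambda$.

Letting $\varepsilon\to0$ proves the bound on $p$. Taking $B=\lfloor rk\rfloor$ and $k\to\infty$ proves the bound on $r^*$. ∎

### A.4 Proof of Theorem 4.3

Let $s=\max\{1,\lfloor1/(\rho\ln(\rho d))\rfloor\}$, and let $q$ be the largest prime not exceeding $d/s$. Put
$$v=\rho+\frac{1-\rho}s,\qquad L=\sqrt{2\ln q},\qquad\eta=L^{-1/2}\le1,$$
$$\tau_0=L\sqrt{vq},\qquad\delta=\eta(\tau_0+q\gamma),\qquad\tau=\tau_0+q\gamma+2\delta.$$
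We work in one group. For a vector $y$ indexed by its lines, write $y[T]=\sum_{i\in N(T)}y_i$. Note that $|N(T)|\le q|T|$.

**Step 1: the noise.** Let $W\in\mathbb R^{q^2}$ be the noise in the averaged logit differences. Non-parallel lines share one point, and distinct parallel lines share none. Hence
$$\operatorname{Cov}W=vI+\frac\rho q(J-J_\parallel).$$
Here $J$ is the all-ones matrix, and $J_\parallel\succeq0$ has an all-ones block for each parallel class.

Write $W=\bar W\mathbf 1+W^\circ$, where $\bar W$ is the average coordinate. Then $\operatorname{Cov}W^\circ\preceq vI$ and $\operatorname{Var}\bar W=(v+\rho(q-1))/q^2\le v/q$. By Chebyshev's inequality, the event $\mathcal E=\{q|\bar W|\le\delta\}$ fails with probability at most $vq/(\eta\tau_0)^2=1/L$.

Let $R=\max_T(|W^\circ[T]|-\tau_0|T|)\ge0$ and $\lambda=L/\sqrt{vq}$. Since $\operatorname{Var}W^\circ[T]\le vq|T|$,
$$\mathbb Ee^{\lambda R}\le2\sum_Te^{-|T|L^2/2}=2(1+1/q)^{q^2}\le2e^q.$$
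Jensen's inequality gives
$$\mathbb ER\le(q+1)\tau_0/L^2.\tag{6}$$

**Step 2: optimal play strikes few buckets.** Suppose $\mathcal E$ holds, and let $y=t\mathbf 1+W$ with $|t|\le\gamma$. Then $|y[T]|\le(\tau-\delta)|T|+R$ for every $T$. With $y_{\rm tot}=\sum_iy_i$, it follows that
$$\pi_y(T_1,T_2)\ge y_{\rm tot}-R+\delta(|T_1|+|T_2|)-2\tau|T_1|,\tag{7}$$
$$\pi_y(T_1,\emptyset)\le y_{\rm tot}+R-\delta|T_1|.\tag{8}$$

Taking $T_1=\emptyset$ in (7) shows that $\operatorname{val}(y)\ge y_{\rm tot}-R$. Now let $T_1$ be optimal and $T_2$ a best reply. By (8), we have $|T_1|\le2R/\delta$ and $\operatorname{val}(y)\le y_{\rm tot}+R$. Substituting these into (7), and using $\tau/\delta=(1+2\eta)/\eta$, gives
$$\delta(|T_1|+|T_2|)\le2R+4R\tau/\delta\le14R/\eta.$$
Thus $|T_1|+|T_2|\le14LR/\tau_0$.

**Step 3: the expected score.** The function $t\mapsto\operatorname{val}(t\mathbf 1+W)$ is a max-min of finitely many affine functions, so it is continuous and piecewise linear. Except at finitely many $t$, its slope is $q^2-|N(T_1\cup T_2)|$ for an optimal pair. This slope is always non-negative. On $\mathcal E$, for $|t|\le\gamma$, it is at least $q^2-14qLR/\tau_0$.

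We integrate over $[-\gamma,\gamma]$, apply (6), and use the symmetry of $W$. The expected group score at margin $\gamma$ is at least
$$\frac{2\gamma}{4\tau}\Big(q^2\Big(1-\frac1L\Big)-\frac{14q(q+1)}L\Big)\ge\frac{\gamma q^2}{2\tau}\Big(1-\frac{22}L\Big).$$
By monotonicity, the same bound holds at every larger margin. It therefore holds for the correct class against each rival.

The $\lfloor k/q\rfloor$ group scores are independent and bounded. By the law of large numbers and Lemma 3.2, we achieve every rate below
$$\frac{\gamma q}{2\tau}\Big(1-\frac{22}L\Big)=\frac{1-22/L}{1+2\eta}\cdot\frac{x'}{1+2x'},\qquad x'=\gamma\sqrt{\frac q{8v\ln q}}.$$

**Step 4: the parameters.** For large $\rho d$, our choice of $s$ gives
$$vs\le1+\frac1{\ln(\rho d)},\qquad\rho d\le\frac ds\le2\rho d\ln(\rho d).$$
By the prime number theorem, $q=(1-o(1))d/s$. Hence $\ln q=(1+o(1))\ln(\rho d)$, $L\to\infty$, and $x'\ge(1-o(1))x$. The function $x/(1+2x)$ is increasing, concave and zero at zero, so the theorem follows. ∎

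### A.5 Proof of Theorem 4.4

We use the following fact (Bollobás, 1988). There is an even constant $D$ such that, for all large $n$, some $D$-regular graph on $n$ vertices has at least $10|U|$ edges leaving each vertex set $U$ with $|U|\le n/2$.

**The design.** Let $\nu=\lfloor(d-1)/D\rfloor$, and choose $d_0$ so that $\nu\ge D$. Take $n=k\nu$ equal buckets as the vertices of such a graph.

For each edge $e=\{z,z'\}$, independently draw a uniform $(\nu-1)$-subset $A_e$ of the other vertices. Train one model on $A_e\cup\{z\}$ and one on $A_e\cup\{z'\}$. Also train $k$ models whose bucket sets partition the vertices. This uses $k(\nu D+1)\le kd$ models.

Say that $T$ *hits* $e$ if it meets $A_e\cup e$, and let $t_0=\lfloor k/(10\nu)\rfloor$. We claim that the sets $A_e$ can be chosen with the following property: whenever $1\le|T|=t\le t_0$ and $Dt\le|U|=u\le n/2$, some edge leaving $U$ is not hit.

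Indeed, at least $9u$ of these edges have no endpoint in $T$. Each is hit independently, with probability at most $t(\nu-1)/(n-2)\le t/k$. There are at most $(en/t)^{2u}$ pairs $(T,U)$ with these sizes. The total failure probability is at most
$$\sum_{u\ge1}\ \sum_{t\le\min\{u,t_0\}}\big(e^2\nu^2(t/k)^7\big)^u\le\sum_{u\ge1}u\,10^{-6u}<1.$$

Fix a choice with this property, and delete the edges hit by such a set $T$. Any union of components of size at most $n/2$ then has fewer than $Dt$ vertices. Some component must have size above $n/2$. Otherwise, adding components one at a time would give a union of size in $[Dt,2Dt)$, and $2Dt\le n/2$. This large component misses fewer than $Dt$ vertices.

**The score.** Since $\rho=1$, a clean vector of logit differences has the form
$$y(\theta)_i=\frac1\nu\sum_{z\in S_i}\theta_z,$$
with independent $\theta_z\sim\mathcal N(\mu_c-\mu_{c'},\nu)$.

Suppose $y(\theta)$ and $y(\theta')$ agree outside $N(T)$, with $1\le|T|=t\le t_0$. Subtracting the two models of each edge that is not hit shows that $\theta-\theta'$ is constant on the large component. Since $(D+1)t<k$, one of the partition models lies inside this component and avoids $T$. The constant is therefore zero, so $\theta$ and $\theta'$ differ in fewer than $Dt$ coordinates. For $T=\emptyset$, connectivity of the graph gives $\theta=\theta'$ in the same way.

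Define $f_0(y(\theta))$ to be $\frac1{2D}\sum_z\operatorname{sign}\theta_z$, clipped to $[-t_0/2,t_0/2]$. This function is odd, and it is 1-Lipschitz for $\operatorname{dist}$ on the subspace of clean vectors. Following McShane (1934), extend it by
$$f_1(y)=\min_\theta\{f_0(y(\theta))+\operatorname{dist}(y,y(\theta))\}.$$
The extension is semialgebraic, hence Borel. Then $\sigma(y)=(f_1(y)-f_1(-y))/2$ is odd, is block-Lipschitz, and agrees with $f_0$ on clean vectors.

By Lemma 3.2 and the law of large numbers,
$$r^*\ge\min\Big\{\frac{\nu}{2D}\Big(2\Phi\Big(\frac\gamma{\sqrt\nu}\Big)-1\Big),\ \frac1{20\nu}\Big\}.$$
Finally, $2\Phi(x)-1\ge\frac12\min\{x,1\}$ for $x\ge0$, and $\nu=\Theta(d)$. This gives $r^*\ge c_0\min\{\gamma\sqrt d,1/d\}$. ∎
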